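\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\medskip\noindent{\bf #1.}}
\def\E{{\bf E}}
\def\Var{\operatorname{Var}}
\def\osc{\operatorname{osc}}
\def\dep{\operatorname{dep}}
\def\La{\Lambda}

\begin{document}
\title{\bf Gaussian Noise Makes Bayesian\\
Piecewise Constant Regression Local}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We prove that distant parts of a Bayesian segmentation are nearly
independent, even if the true function is not piecewise constant. The $n$
data are a fixed function plus independent Gaussian noise of known variance.
The prior has a fixed break probability and a regular level density, neither
smaller than a power of $1/n$ (the latter on the range of the function).
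Distance is counted in blocks. These are intervals, at any scale, over which
the function changes significantly, has polylogarithmic normalized
oscillation, and the prior expects $O(\log n)$ breaks. Posterior dependence
decays exponentially at rate $1/\mathrm{polylog}(n)$ per block. Hence data
pieces that overlap by polylogarithmically many blocks reproduce all break
probabilities and the regression curve to within $n^{-10}$, with high
probability. For monotone functions and break probability $O(\log n/n)$, one
may count posterior segments instead of blocks. The effect is caused by the
noise: for a suitable noise-free straight line, pieces of $o(n^{1/10})$
segments fail. With noise, pieces of $o(\log n)$ segments still fail.
\end{abstract}
\tableofcontents

\section{Introduction}

Hutter \cite{Hutter} computes the exact Bayesian posterior over piecewise
constant functions by dynamic programming. At the end of his paper he
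observes that far-apart segments hardly interact. He proposes to cut long
data into overlapping pieces of four or more segments, and to merge the
results. The observation matters beyond computation. If it fails, a reported
break depends on where the recording happened to start.

Locality is unsurprising if the truth is a step function with a few clear
jumps, on which all plausible segmentations agree. Real data contain trends
and waves. Several incompatible segmentations can then fit equally well, and
the choice among them can be passed from one segment to the next. We ask how
far it is passed on.

\paradot{Locality of Bayesian regression}
We assume Gaussian noise of known variance and a fixed break probability
(Section~\ref{secGM}). The true function need not be a step function,
stationary, or drawn from the prior. Theorem~\ref{thMain} shows that posterior
dependence decays exponentially in the number of {\em blocks}, which are
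defined in Section~\ref{secQI}. The rate is polynomial in the logarithms of
$n$ and of the prior weights, and in a bound on the normalized oscillation of
a block. Section~\ref{secSF} gives examples, and compares blocks with
posterior segments for piecewise monotone functions. The proof fills
Sections~\ref{secSB} and~\ref{secLM}. It justifies the piecewise algorithm
with a suitable overlap (Section~\ref{secAlg}). A straight line shows that the
noise is needed, and that no constant number of segments is enough
(Section~\ref{secSE}).

\paradot{Comparison to other work}
The model goes back to Yao \cite{Yao} and Barry and Hartigan \cite{BH};
Fearnhead \cite{Fearnhead} gives related recursions. It is a hidden Markov
model, so our question is one of filter stability. The classical bounds
\cite{AZ,DG} hold for arbitrary data. They contract by a factor
$1-\varepsilon$ per observation, where $\varepsilon$ is at most the break
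probability $p$. For $p=1/n$ this is no more than a constant factor over the
entire data set. Douc et al.\ \cite{Douc} allow misspecified data and also
build on minorization of the transition kernel. Results on slow switching
\cite{Chigansky} and on observability \cite{vH} take the data from the model.

In the change point literature, posterior consistency \cite{Lian}, the local
nature of break estimation \cite{VFLR}, and consistency of parallelized
penalized segmentation \cite{Tickle} have been proved for true step functions
with detectable jumps. Yang et al.\ \cite{Bagel} accelerate Bayesian filters
by merging hypotheses. We know of no earlier polylogarithmic bound on the
range of dependence under misspecification.

That randomness destroys long-range order in low dimension is due to Imry and
Ma \cite{IM}. Aizenman and Wehr \cite{AW} proved it by comparing a bounded
boundary effect with the fluctuations of a martingale; see \cite{DHP} for
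quantitative versions. We borrow this comparison. The new step is to obtain
from it a coupling of entire segmentations, without translation invariance or
monotonicity of the model.

\paradot{Why noise helps}
Suppose several families of segmentations run side by side and share no
break. Label each family by what it says about the distant past. Since a break
separates past from future, the label can be read off the position of any one
break. A local change in the cumulative sums of the data acts on a
segmentation only through its breaks. So we can build, from past data alone, a
perturbation that favors each family according to its label. The noise in
every block then moves a bounded martingale by a noticeable amount, and this
cannot continue for long.

\section{The General Model}\label{secGM}

\paradot{Setup}
Intervals consist of integers, and $\bar y_J$ is the mean of $y$ on $J$. For
an arbitrary fixed $f\in\mathbb R^n$ we observe
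\[
  \text{data:}\qquad y_t=f_t+\xi_t,\qquad
  \xi_1,\dots,\xi_n\ \text{independent}\ N(0,1).
\]
The prior $\Pi$ on step functions $g$ is a Markov chain. The level $g_1$ has
density $\pi$. Independently for each $t$, with probability $p\le\frac12$
there is a {\em break at $t$}, and $g_{t+1}$ is drawn afresh from $\pi$.
Otherwise $g_{t+1}=g_t$. Given the first $t$ observations we have the
\[
  \text{posterior:}\qquad
  P_t(dg)\ \propto\ e^{-\|y-g\|^2_{(0,t]}/2}\,\Pi(dg).
\]
We write $PG$ for the integral of $G$ under $P$. The symbols $\E$ and $\Pr$
refer to the noise.

\paradot{Assumptions on the prior}
Let $\La\ge\max\{2,\log n,\log\frac1p\}$. We assume $\pi\le1$, and that for
all $c\in[\min f,\max f]$ and $u\in\mathbb R$
\begin{equation}\label{reg}
  \pi(c)\ge e^{-\La},\qquad
  \Big|\log\frac{\pi(u)}{\pi(c)}\Big|\le\sqrt\La\,|u-c|+\tfrac12(u-c)^2 .
\end{equation}
Consider a prior with center $\nu$ and scale $\rho\ge1$, and let
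$\chi=\max_t|f_t-\nu|/\rho$. Then \eqref{reg} holds for the Gaussian if
$\La\ge\log(3\rho)+\chi^2$, and for the Cauchy if
$\La\ge\log(4\rho(1+\chi^2))$. Typically $\La=O(\log n)$.

\paradot{Typical noise}
Let $\Xi_t$ be the maximum of $|\sum_J\xi|/\sqrt{|J|}$ over all intervals
$J\subseteq(0,t]$. Put $\Omega_t=\{\Xi_t\le5\sqrt\La\}$, $\Xi=\Xi_n$ and
$\Omega=\Omega_n$. By a union bound, $\Pr(\Omega)\ge1-n^{-10}$.

\section{Quantities of Interest and Main Result}\label{secQI}

\paradot{Blocks}
Distance cannot be measured in data points, since one segment may cover all
data. Fix a large absolute constant $C_0$ and a number $Q\ge C_0\La$. Let $I$
be an interval of length $\ell=4m$. Its {\em core} consists of its two middle
quarters $I_-$ and $I_+$. We call $I$ a {\em block} if
\begin{align}
  \text{significant change:}&\quad
     m(\bar f_{I_+}-\bar f_{I_-})^2\ge C_0^2\La, \label{B1}\\
  \text{bounded oscillation:}&\quad
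     \ell\,(\max_If-\min_If)^2\le Q\quad\text{or}\quad\ell=4, \label{B2}\\
  \text{few prior breaks:}&\quad p\,\ell\le\La. \label{B3}
\end{align}
Different blocks may have very different lengths. Between blocks, $f$ is
restricted only by \eqref{reg}.

\paradot{Posterior dependence}
For $s\le t$, let $\dep(s,t)$ be the total variation distance between the
joint law of $(g_{\le s},g_{>t})$ under $P_n$ and the product of its two
marginals. It accounts for all boundaries and levels at once.

\begin{theorem}[Locality]\label{thMain}
There are absolute constants $C_0$ and $\kappa$ such that, in the model of
Section~\ref{secGM}, whenever $(s,t]$ contains $M$ disjoint blocks,
\[
  \E\big[1_\Omega\dep(s,t)\big]\ \le\ 3n\,\exp(-M/Q^\kappa).
\]
\end{theorem}

Our $\kappa$ is large, and we make no attempt to optimize it.

\section{Specific Functions}\label{secSF}

\paradot{Jumps and trends}
In both of the following cases $Q=O(\La)$, provided \eqref{B3} holds. A jump
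of height $\Delta$ between flat stretches of length at least $2m$, with
$m=\lceil C_0^2\La/\Delta^2\rceil$, is the center of a block. If
$f_t=\varphi(t/n)$ and $|\varphi'|$ lies between two positive constants, then
every interval of a suitable length of order $(n^2\La)^{1/3}$ is a block.

\paradot{Blocks versus segments}
For piecewise monotone functions, many segments imply many blocks.

\begin{proposition}\label{prMon}
Let $p\le\La/n$ and $Q=26000\,C_0^2\La$. There is an absolute constant $C'$
such that, with probability at least $1-2n^{-10}$, the following holds for all
intervals $S$. If $f$ consists of $q$ monotone pieces on $S$, and $S$ contains
at most $M$ disjoint blocks, then the posterior mean number of breaks inside
$S$ is at most $C'\La^2(M+q)$.
\end{proposition}

The proof is at the end of the next section.

\section{The Posterior in a Single Block}\label{secSB}

\paradot{Notation}
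The letter $C$ denotes absolute constants that do not depend on $C_0$. We take
$C_0$, and hence $Q$, large compared with them. Put $\La_*=\La+\Xi^2$.

Let $P_t^\mu$ be the law of $g_{\le t+1}$ under $P_t$ given $g_{t+1}=\mu$. For
$t'\ge t$, the law of $g_{\le t+1}$ under $P_{t'}$ or $P_{t'}^{\mu'}$ is a
mixture of the $P_t^\mu$. So bounds that are uniform in $\mu$ hold whatever is
observed later.

The lemmas below hold also conditionally on any value of $\xi_{\le s}$ in
$\Omega_s$, for blocks to the right of $s$. This is because the earlier noise
enters only through $\Xi$, and conditionally
$\Pr(\Xi>5\sqrt\La+z)\le n^2e^{-z^2/2}$. In particular $\Xi\le10\sqrt\La$
except with probability $e^{-10\La}$.

\begin{lemma}[Cost of a cut]\label{leCut}
\begin{itemize}
\item[(a)] Under $P_t$, the density $z_t$ of $g_{t+1}$ relative to $\pi$
satisfies $p\le z_t\le e^{C\La_*}$. Hence
$P_t^\mu(\text{break at }t)=p/z_t(\mu)\ge e^{-C\La_*}$.
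\item[(b)] Let $J=(i,j]$ and $Z_J=\int e^{-\|y-g\|_J^2/2}\,\Pi(dg)$. For all
$\mu$ and all $G\ge0$,
\[
  P_j^\mu G(g_J)\le\frac{e^{C\La_*}}{Z_J}
  \int G(g_J)\,e^{-\|y-g\|_J^2/2}\,\Pi(dg_J\mid g_{j+1}=\mu).
\]
\item[(c)] $\log Z_J\ge-Ck\La_*-2p|J|-\frac12\|y-g^0\|_J^2$ for every step
function $g^0$ with $k$ pieces on $J$.
\end{itemize}
\end{lemma}

\begin{proof}
For any interval $J$ we have $|\bar y_J-\bar f_J|\le\Xi$. By \eqref{reg},
$\pi\ge e^{-C\La_*}$ within distance 1 of $\bar y_J$. Therefore
\begin{equation}\label{occam}
  \int e^{-\|y-\mu\|_J^2/2}\pi(\mu)\,d\mu\ \ge\
  e^{-C\La_*}\max_\mu e^{-\|y-\mu\|_J^2/2}.
\end{equation}
Now $z_t$ is a mixture of the constant 1, with weight $p$, and of normalized
likelihoods of the possible current segments. This gives (a). The law of $g_J$
under $P_j^\mu$ is proportional to
$z_i(g_{i+1})e^{-\|y-g\|_J^2/2}\,\Pi(dg_J\mid g_{j+1}=\mu)$, and
$\Pi(dg_J\mid g_{j+1}=\mu)\ge p\,\Pi(dg_J)$. This gives (b). For (c), keep only
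the segmentation of $g^0$, whose prior probability is at least
$p^ke^{-2p|J|}$, and apply \eqref{occam} to each piece.
\end{proof}

\paradot{A block forces a break}
Let $I=(a,b]$ be a block and $J\subseteq I$. By Lemma~\ref{leCut} and
\eqref{B3}, for every $g^0$ with at most two pieces on $J$,
\begin{equation}\label{fit}
  P_b^\mu\exp\big\{\tfrac12\|y-g\|_J^2-\tfrac12\|y-g^0\|_J^2\big\}
  \le e^{C\La_*}.
\end{equation}
With means, norms and inner products taken on the core, define
$X(g)=\langle y-\bar y,g\rangle$. Let $g^0$ equal $\bar y_{I_\pm}$ on $I_\pm$.
Then
\[
  2X(g)\ \ge\ \|y-\bar y\|^2-\|y-g\|^2
  =\tfrac m2(\bar y_{I_+}-\bar y_{I_-})^2-\big(\|y-g\|^2-\|y-g^0\|^2\big).
\]
If $\Xi\le10\sqrt\La$, the first term is at least $\frac12(C_0-20)^2\La$ by
\eqref{B1}. For large $C_0$, \eqref{fit} gives
\begin{equation}\label{force}
  P_b^\mu(X<2)\le e^{-\La}\quad\text{for all $\mu$, if }\Xi\le10\sqrt\La .
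\end{equation}
Note that $X=0$ if $g$ is constant on the core.

\paradot{Size of the fit}
In the next two lemmas the block has length $\ell>4$. Let $c=\bar f_I$, so that
$|f-c|\le\sqrt{Q/\ell}$ on $I$. For $J\subseteq I$ put $S_J=\sum_J(y_t-c)$.
The likelihood of level $\mu$ on $J$, relative to level $c$, is
\[
  L_J(\mu)=\exp\{(\mu-c)S_J-\tfrac12|J|(\mu-c)^2\},
  \qquad\text{and}\qquad S_J^2\le2|J|\,(\Xi^2+Q|J|/\ell).
\]
Let $K$ be the number of breaks inside $I$. Let $\Phi$ be the maximum of
$|J|(\bar g_J-\bar y_J)^2$ over the intervals $J\subseteq I$ on which $g$ is
constant. On each such $J$,
\begin{equation}\label{level}
  (g_t-c)^2\le(2\Phi+4\Xi^2)/|J|+4Q/\ell .
\end{equation}

\begin{lemma}\label{leSize}
There is a random variable $Q_*\ge Q+\Xi^2$ with
$\Pr(Q_*>CQ+z)\le e^{-z/C}$ for $z\ge0$, such that for all $\mu$
\[
  P_b^\mu e^{\Phi/2}\le e^{C\La_*},\qquad
  P_b^\mu e^K\le e^{CQ_*},\qquad
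  P_b^\mu\|g-c\|_I^2\le CQ_*^2 .
\]
\end{lemma}

\begin{proof}
For the first bound, sum \eqref{fit} over all $J$, with $g^0=\bar y_J$.

For the second, define for $a\le j\le b$
\[
  R_j=\int e^{K}\exp\big\{\tfrac12\|y-c\|_{(a,j]}^2
        -\tfrac12\|y-g\|_{(a,j]}^2\big\}\,\Pi(dg).
\]
Apply Lemma~\ref{leCut}(b,c) on $I$ with $g^0=c$. Split the integral according
to the part $(j,b]$ of $I$ that lies in the same segment as $b+1$. This part
contributes at most $\sup L_{(j,b]}\le e^{\Xi^2+Q}$. Hence
$P_b^\mu e^K\le e^{CQ_*}$ with $Q_*=Q+\Xi^2+\log\max_jR_j$, where
$\max_jR_j\ge R_a\ge1$.

If $f$ were equal to $c$ on $I$, each $R_j$ would have mean
$\Pi e^K\le e^{2\La}$. The likelihood ratio of $f$ to $c$ on $I$ has second
moment at most $e^Q$ under $c$. Markov and Cauchy--Schwarz give
$\Pr(\max_jR_j>e^z)\le(e^Q(n+1)e^{2\La-z})^{1/2}$, which proves the tail bound.

Finally, \eqref{level} gives $\|g-c\|_I^2\le(K+1)(2\Phi+4\Xi^2)+4Q$.
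\end{proof}

\paradot{Long blocks contain no short segments}
The next lemma makes our bounds independent of the block length.

\begin{lemma}\label{leShort}
Let $\ell\ge Q^{10}$ and $\delta=Q^C\ell^{-1/320}$. With probability at least
$1-\delta$, for all $\mu$,
\[
  P_b^\mu\Big(\max_{\rm core}|g_t-c|>Q^4/\sqrt\ell\Big)\le\delta .
\]
\end{lemma}

\begin{proof}
Put $d=\lceil\ell/Q^6\rceil$, $x=p/(1-p)$ and $A_J=\int L_J\,d\pi$. Call a
segment {\em short} if its length is less than $d$. A {\em run} is a nonempty
sequence of adjacent short segments in $I$. Its weight is the product of
$xA_J$ over its segments. Let $z^2=\frac1{10}\log\ell$. We use three
properties of the noise.
\begin{itemize}
\item[(i)] $\Xi\le10\sqrt\La$ and $Q_*\le CQ$.
\item[(ii)] $|\sum_J\xi|\le z\sqrt{|J|}$ for all $J\subseteq I$ with $|J|\ge d$.
\item[(iii)] The total weight of all possible runs is at most $\ell^{0.6}$.
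\end{itemize}
Property (i) fails with probability at most $Ce^{-\La}\le C/\ell$.

An interval with $2^id\le|J|<2^{i+1}d$ lies in one of at most $\ell/(2^id)$
fixed windows of length $2^{i+2}d$. By the maximal inequality for the partial
sums in each window, (ii) fails with probability at most
$4(\ell/d)e^{-z^2/32}\le4Q^6\ell^{-1/320}$.

Since $\pi\le1$, we have $A_J\le C|J|^{-1/2}e^{S_J^2/(2|J|)}$. For short $J$,
$S_J/\sqrt{|J|}$ is normal with variance 1 and mean at most $Q^{-5/2}$ in
absolute value. Replace $A_J$ by 0 when $|\sum_J\xi|>10\sqrt{\La|J|}$, which
changes nothing under (i). Then $\E A_J\le C\sqrt{\La/|J|}$. The sum of
$\E\,xA_J$ over the short $J$ with a given left end is thus at most
$C\La^{3/2}\sqrt d/\ell\le\ell^{-1/2}$. Disjoint segments are independent, so
the expected total weight is at most $\ell\sum_{k\ge1}\ell^{-k/2}\le2\sqrt\ell$.
Hence (i) holds and (iii) fails with probability at most $2\ell^{-0.1}$.

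Assume (i)--(iii). By Lemma~\ref{leSize} we may restrict to paths with
$K\le CQ$ and $\Phi\le C\La$, losing probability at most $2e^{-\La}$. If no
short segment meets the core, \eqref{level} with $|J|\ge d$ gives
$|g_t-c|\le Q^4/\sqrt\ell$ on the core.

Otherwise take the leftmost maximal run $(\sigma,\sigma']$ that meets the core.
Its length is at most $CQd$, so it is at distance more than $\ell/Q$ from both
ends of $I$. Its two neighboring segments have length at least $d$. Delete the
run, and let the neighbors meet at some $\tau\in(\sigma-d/2,\sigma]$. An end of
each neighbor moves by at most $C\ell/Q^5$. We bound the resulting loss in
weight.

If a neighbor has at least $\ell/Q$ points in $I$, we keep its level. By
\eqref{level} this level is within $CQ/\sqrt\ell$ of $c$. So the likelihood
changes by at most a constant factor.

Any other neighbor $J$ lies in the interior of $I$, and we integrate over its
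level. By (ii), $|S_J|\le(z+1)\sqrt{|J|}$, so \eqref{reg} gives
$A_J\le C\pi(c)d^{-1/2}e^{z^2}$. For the modified segment $J'$, integrate over
the levels $\mu$ with $|\mu-c|\le|J'|^{-1/2}$ and $(\mu-c)S_{J'}\ge0$. This
gives $A_{J'}\ge e^{-2}\pi(c)\ell^{-1/2}$. The loss is at most a factor
$CQ^3\ell^{0.1}$.

There are at least $d/2$ choices of $\tau$. The old segmentation is determined
by the new one, by $\tau$, which is one of its at most $CQ$ breaks in $I$, and
by the deleted run. So the paths under consideration have probability at most
\[
  \frac2d\cdot(CQ^3\ell^{0.1})^2\cdot CQ\cdot\ell^{0.6}
  \le CQ^{13}\ell^{-0.2}.\qedhere
\]
\end{proof}

\paradot{Proof of Proposition \ref{prMon}}
Call an interval {\em steep} if its length $\lambda$ is a power of two and the
oscillation of $f$ on it is at least $2C_0\sqrt{\La/\lambda}$. Suppose $f$ is
monotone on the $6\lambda$-neighborhood of a steep interval. We claim that this
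neighborhood contains a block.

As long as possible, pass to a shorter steep interval inside the neighborhood
of three times the current length. Let $\lambda$ now be the final length. If
$\lambda=2$, the final interval is the core of a block of length 4. Otherwise,
cover its $3\lambda$-neighborhood by 28 overlapping intervals of length
$\lambda/2$. None is steep, so the oscillation there is at most
$56C_0\sqrt{2\La/\lambda}$. The concentric interval of length $4\lambda$ thus
satisfies \eqref{B2}, and monotonicity gives \eqref{B1}. This proves the claim.

For intervals, the piercing number equals the packing number, so some $M$
points meet all blocks in $S$. Remove these points and cut between the monotone
pieces. Each of the at most $M+q$ remaining intervals splits into $O(\log n)$
parts. Each part is a single point, or has length $\lambda$ a power of two and
its $6\lambda$-neighborhood inside the interval. By the claim, no part is
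steep. So there is a step function $g^0$ with $k=O((M+q)\La)$ pieces and
$\|f-g^0\|_S^2=O(k\La)$.

Let $K_S$ count the breaks inside $S$. On $\Omega$, Lemma~\ref{leCut}(a), its
time reversal, and Lemma~\ref{leCut}(c) give
\[
  \log P_ne^{K_S}\le O(k\La)+\langle\xi,f-g^0\rangle_S
   +\log\int e^{K_S+(\|\xi\|_S^2-\|y-g\|_S^2)/2}\,\Pi(dg).
\]
The integral has mean at most $e^{2\La}$. So the right side is $O(k\La)$,
except with probability $2e^{-18\La}$. Jensen's inequality and a union bound
over $S$ finish the proof. \qed

\section{Loss of Memory}\label{secLM}

\paradot{Labels}
Fix $s$, condition on $\xi_{\le s}\in\Omega_s$, and fix a function
$\psi(g_{\le s+1})\in[0,1]$. For $t\ge s$ define
\[
  W_t(\mu)=P_t^\mu\psi,\qquad w_t=W_t(g_{t+1}),\qquad
  \osc_t=\sup_\mu W_t(\mu)-\inf_\mu W_t(\mu).
\]
The label $w_t$ is what the path after $t$ tells us about $\psi$. The sequence
$\osc_t$ is nonincreasing. We want to show that it halves within polynomially
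many blocks.

Let $T\ge s$, and let $h>0$ be a fixed $\pi$-integrable function. We use it as
a right boundary condition:
\[
  P^h(dg)\ \propto\ h(g_{T+1})\,P_T(dg).
\]
By the Markov property, $w_t=P^h[\psi\mid g_{>t}]$ for $s\le t\le T$. So
$(w_t)$ is a reverse martingale under $P^h$.

\paradot{Cells}
Let $\alpha\ge1$ be an accuracy exponent. We use two further exponents
$\alpha'\ge2\alpha+23$ and $\alpha''$, chosen large in this order and depending
only on $\alpha$. Assume $n\ge Q^{\alpha''}$. For a block $I=(a,b]$ of length
$\ell>4$ put
\[
  \begin{array}{lll}
  N=\lceil Q^{2\alpha+22}\rceil, & r=Q^4/\sqrt\ell,
     & \text{if }\ell\ge Q^{\alpha'}\ \ (\text{long block}),\\
  N=\ell/2, & r=Q, & \text{otherwise}.
  \end{array}
\]
In both cases $N\le Q^{\alpha'}$. Call a level {\em moderate} if it is within
$r$ of $c$. Define the event
\[
  \Gamma=\{\Xi\le10\sqrt\La,\ K\le CQ,\ X\ge2,\
           \text{all levels on the core are moderate}\},
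\]
and let $\delta=(NQ^\alpha)^{-10}$. Then
\begin{equation}\label{good}
  \text{with probability at least $1-\delta$,}\qquad
  P_b^\mu(\Gamma^c)\le\delta\quad\text{for all }\mu .
\end{equation}
Indeed, by \eqref{force} and Lemmas~\ref{leSize} and~\ref{leShort}, both
failure probabilities are at most $Q^C\ell^{-1/320}$ for a long block. This is
less than $\delta$ for large $\alpha'$. For the other blocks, \eqref{level}
with $|J|=1$ replaces Lemma~\ref{leShort}. The failure probabilities are then
at most $Ce^{-\La}\le C/n$, which is less than $\delta$ for large $\alpha''$.

Divide the core into consecutive cells $J_1,\dots,J_N$, whose lengths differ
by at most one. Unless the block is long, the cells are single points. For
$j<N$ put
\[
  U_j=\sum_{t\in J_1\cup\dots\cup J_j}(y_t-\bar y_{\rm core}),\qquad
  X_j(g)=U_j\,(\bar g_{J_j}-\bar g_{J_{j+1}})=:\langle u_j,g\rangle .
\]
The bound on $S_J$ gives $|U_j|\le C\sqrt{Q_*\ell}$ and
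$\|u_j\|\le C\sqrt{NQ_*}$. On $\Gamma$ we have
\begin{equation}\label{Xj}
  \sum_jX_j\ge1,\qquad |X_j|\le H:=Cr\sqrt{Q\ell}.
\end{equation}
To see the first inequality, let $\tilde y$ be $y$ averaged over each cell.
Summation by parts gives $X-\sum_jX_j=\langle y-\tilde y,g\rangle$. This is
zero for single-point cells. In a long block, each break contributes its jump,
at most $2r$, times a partial sum of $y-\tilde y$ within a cell, at most
$C\sqrt{Q\ell/N}$. The total is at most $CQ^{5.5}N^{-1/2}\le1$.

\paradot{The position of a break reveals the label}
Let $i_j$ be the first point of $J_j$. Let $E_j$ be the event that $g_{i_j}$ is
moderate and $g$ is not constant on $J_j\cup J_{j+1}$. Then
$\sum_j1_{E_j}\le2K$, and $X_j=0$ on $\Gamma\setminus E_j$. Define the
\[
  \text{cell label:}\qquad v_j=P_{i_j}[\psi\mid g_{i_j}\text{ is moderate}].
\]
It depends only on the data up to time $b$, and not on $h$.

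Let $\sigma_j$ be the first break at or after $i_j$. Let $\mathcal H_j$ be
generated by $\sigma_j$, the path after $\sigma_j$, and the event that
$g_{i_j}$ is moderate. Let $P$ be $P^h$ with $T\ge b$, or $P_b^\mu$. On $E_j$,
the law of $g_{\le i_j}$ given $\mathcal H_j$ is the law defining $v_j$,
reweighted by $L_{(i_j,\sigma_j]}(g_{i_j})$. For single-point cells this factor
is 1. In a long block with $\Xi\le10\sqrt\La$, its logarithm is at most
$Cr\sqrt{Q\ell/N}+r^2\ell/N$ in absolute value. Hence, if $\Xi\le10\sqrt\La$,
\begin{equation}\label{eta}
  \big|P[\psi\mid\mathcal H_j]-v_j\big|\le\eta\ \text{ on }E_j,\qquad
  \eta=\begin{cases}CQ^{-\alpha-6.5}&\text{for a long block,}\\
                    0&\text{otherwise.}\end{cases}
\end{equation}
In both cases $HQ\eta\le CQ^{-\alpha-1}$. We have
$P[\psi\mid\mathcal H_j]=P[w_a\mid\mathcal H_j]$, and $w_b$ is
$\mathcal H_j$-measurable on $E_j$. So \eqref{eta} implies
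\begin{equation}\label{agree}
  P\big[1_{E_j}|v_j-w_b|\big]\le\eta\,P(E_j)+P|w_a-w_b| .
\end{equation}

\paradot{Different labels cannot coexist}
This is the central step.

\begin{lemma}\label{leVar}
For every $\alpha\ge1$ there is a $\gamma=\gamma(\alpha)$ such that, if $(s,T]$
contains $M\ge Q^\gamma$ disjoint blocks of length greater than 4, then for
every fixed $h$
\[
  \E\,\Var_{P^h}(w_T)\le Q^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Take $\gamma\ge\alpha''$, so that $n\ge Q^{\alpha''}$. Write $P=P^h$ and
$F=P\psi$. For a block $(a,b]$ and $k=1,2$ consider the martingale increments
\[
  D_k=\E[F^k\mid\xi_{\le b}]-\E[F^k\mid\xi_{\le a}].
\]
By orthogonality, each of $\E D_1^2$, $\E D_2^2$ and $\E P(w_a-w_b)^2$ sums to
at most 1 over the blocks. Fix a block for which all three are at most $3/M$.

Let $\nabla$ be the gradient with respect to the noise in its core. Restricting
$g$ to the core, we have
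\[
  \nabla F=P[(\psi-F)g],\qquad
  \nabla^2F=P[(\psi-F)(g-Pg)\otimes(g-Pg)].
\]
By Lemma~\ref{leSize}, $\|\nabla(F^k)\|^2$ and the Hilbert--Schmidt norm of
$\nabla^2(F^k)$ are at most $CQ_*^2$. The derivatives of $D_k$ are the
conditional expectations of those of $F^k$, given $\xi_{\le b}$.

Every smooth function $D$ of a standard Gaussian vector satisfies
\[
  \E\|\nabla D\|^2\le(\E D^2)^{1/2}
   \big(\E\|\nabla D\|^2+\E\|\nabla^2D\|_{\rm HS}^2\big)^{1/2}.
\]
If $a_i$ is the norm of its Hermite component of degree $i$, this is the
inequality $\sum ia_i^2\le(\sum a_i^2\sum i^2a_i^2)^{1/2}$. Applying it in the
core coordinates and averaging over the others, we get
$\E\|\nabla D_k\|^2\le CQ^2M^{-1/2}$.

We estimate in two ways the quantity
\[
  Y=\sum_j(v_j-F)\,P[(\psi-F)X_j]
   =\Big\langle\sum_jv_ju_j,\nabla F\Big\rangle
    -\frac12\Big\langle\sum_ju_j,\nabla(F^2)\Big\rangle .
\]
The $u_j$ and $v_j$ depend only on $\xi_{\le b}$. So in $\E Y$ we may replace
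$\nabla(F^k)$ by $\nabla D_k$, and
\begin{equation}\label{upper}
  \E Y\le C(NQ)^{3/2}M^{-1/4}.
\end{equation}

On the other hand, $X_j$ depends only on $g_{>a}$, and therefore
$Y=P\sum_j(v_j-F)(w_a-F)X_j$. All labels lie in $[0,1]$, so
\[
  \big|(v_j-F)(w_a-F)-(w_b-F)^2\big|\le|v_j-w_b|+|w_a-w_b| .
\]
Together with \eqref{Xj}, this gives for every path
\begin{align*}
  (w_b-F)^2\ \le\ &\sum_j(v_j-F)(w_a-F)X_j
      +1_{\Gamma^c}\Big(1+\sum_j|X_j|\Big)\\
   &+1_\Gamma H\sum_j1_{E_j}\big(|v_j-w_b|+|w_a-w_b|\big).
\end{align*}
Apply $\E P$. The first term is bounded by \eqref{upper}. For the second, use
$|X_j|\le\|u_j\|\,\|g-c\|_I$, Lemma~\ref{leSize}, \eqref{good} and
Cauchy--Schwarz. They give $C\sqrt\delta\,(NQ)^{3/2}\le Q^{-\alpha-1}$. By
\eqref{agree} and $\E PK\le CQ$, the third term is at most
$CHQ\eta+CHNM^{-1/2}$. Altogether
\[
  \E\Var_P(w_b)\le CQ^{-\alpha-1}+C(NQ)^{3/2}M^{-1/4}+CHNM^{-1/2}.
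\]
Since $N,H\le Q^{\alpha'+2}$, this is at most $Q^{-\alpha}$ for large $\gamma$.
Finally $\Var_P(w_T)\le\Var_P(w_b)$.
\end{proof}

\paradot{Comparing two boundary conditions}
Let $h,h'$ be fixed, normalized so that their $\pi$-integrals are 1. Then
$P^{h+e^\theta h'}=(1-\lambda_\theta)P^h+\lambda_\theta P^{h'}$, where
\[
  \frac{\lambda_\theta}{1-\lambda_\theta}
  =e^\theta\,\frac{\int z_Th'\,d\pi}{\int z_Th\,d\pi}.
\]
The variance of $w_T$ under this mixture is at least
$\lambda_\theta(1-\lambda_\theta)(P^h\psi-P^{h'}\psi)^2$. Moreover
$\lambda_\theta(1-\lambda_\theta)=d\lambda_\theta/d\theta$. If
$\Xi\le10\sqrt\La$, then by Lemma~\ref{leCut}(a) its integral over
$|\theta|\le C\La$ is at least $\frac12$. Integrating Lemma~\ref{leVar} over
$\theta$, we obtain under its hypothesis
\begin{equation}\label{pair}
  \E(P^h\psi-P^{h'}\psi)^2\le C\La Q^{-\alpha}+e^{-10\La}.
\end{equation}

\paradot{All boundary conditions at once}
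One further block reduces all possible futures to polynomially many.

\begin{lemma}\label{leHalf}
There is an absolute constant $\gamma_0$ such that $\E\osc_t\le\frac12$
whenever $(s,t]$ contains $M_0=\lceil Q^{\gamma_0}\rceil$ disjoint blocks.
\end{lemma}

\begin{proof}
Suppose first that one of the blocks, $(a,b]$, has length 4. If
$\Xi\le10\sqrt\La$, then by \eqref{force} every $P_b^\mu$ has a break at $a+2$
with probability at least $1-e^{-\La}$. Given that break, $\psi$ has mean
$P_{a+2}\psi$. So $\E\osc_b\le e^{-\La}+e^{-10\La}\le\frac12$.

Otherwise let $(T,b]$ be the last block. Form its cells and labels with
$\alpha=1$, which is allowed since $n\ge M_0$. Let $j^*$ be the largest $j$ for
which $E_j$ occurs. By \eqref{Xj} it exists on $\Gamma$. The event
$\{j^*=j\}$ is contained in $E_j$. It belongs to $\mathcal H_j$, because $g$ is
constant from $i_j$ to $\sigma_j$. By \eqref{good} and \eqref{eta}, with
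probability at least $1-\delta$ every $W_b(\mu)$ is within $\eta+\delta$ of
$[\min v_j,\max v_j]$. Hence
\[
  \E\osc_b\le\E\max_{j,j'}|v_j-v_{j'}|+2\eta+3\delta .
\]
Now $v_j=P^{h_j}\psi$ for
\[
  h_j(\mu)=\Pi\big[1\{g_{i_j}\text{ is moderate}\}\,
     e^{-\|y-g\|^2_{(T,i_j]}/2}\ \big|\ g_{T+1}=\mu\big].
\]
The functions $h_j$ are independent of $\xi_{\le T}$. So \eqref{pair} applies
to each pair of them, using the other $M_0-1$ blocks. There are at most
$N^2\le Q^{2\alpha'(1)}$ pairs. Use \eqref{pair} with $\alpha=2\alpha'(1)+3$.
For large $\gamma_0$ this gives $\E\max|v_j-v_{j'}|\le C/Q$, and the lemma
follows.
\end{proof}

\paradot{Proof of Theorem \ref{thMain}}
At any time $t$ with $\osc_t>0$ we may restart with
$\psi'=(w_t-\inf W_t)/\osc_t$. The later oscillations of $\psi'$ are those of
$\psi$ divided by $\osc_t$. By Lemma~\ref{leHalf},
$\E[\osc_{t'}\mid\xi_{\le t}]\le\frac12\osc_t$ on $\Omega_t$ whenever $(t,t']$
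contains $M_0$ disjoint blocks. The events $\Omega_t$ decrease in $t$. So, now
without conditioning,
\begin{equation}\label{geom}
  \E[1_\Omega\osc_t]\le2^{-k}\qquad
  \text{if $(s,t]$ contains $kM_0$ disjoint blocks.}
\end{equation}

Let $(s,t]$ be as in the theorem, with $M\ge2$. Let $T$ be the right end of
block number $\lfloor M/2\rfloor$, and $\tau$ the first break at or after $s$.
On $\Omega$, applying \eqref{force} to these blocks from right to left gives
$P_n(\tau\ge T)\le e^{-\lfloor M/2\rfloor}$.

Given $\tau=\sigma<T$, the parts $g_{\le s}$ and $g_{>t}$ are independent. Let
$\osc_t^\sigma$ be the oscillation belonging to $\psi=1\{\tau=\sigma\}$, which
is a function of $g_{\le T}$. Conditioning on $g_{>t}$ changes the probability
of $\tau=\sigma$ by at most $\osc_t^\sigma$. Hence
\[
  \dep(s,t)\le P_n(\tau\ge T)+\tfrac12\sum_{s\le\sigma<T}\osc_t^\sigma .
\]
By \eqref{geom} on $(T,t]$, we conclude
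\[
  \E[1_\Omega\dep(s,t)]\le e^{-\lfloor M/2\rfloor}
   +\tfrac n2\,2^{-\lfloor M/(2M_0)\rfloor}\le3n\,e^{-M/(3M_0)} .
\]
This is the theorem with $\kappa=\gamma_0+1$. \qed

\section{The Algorithm}\label{secAlg}

To obtain the posterior on a target interval $(s,t]$, run the exact recursions
on a larger piece $(s',t']$ only. Call the piece {\em sufficient} if each of
$(s'+1,s]$ and $(t,t'-1]$ contains at least $Q^{\kappa+2}$ disjoint blocks. The
left condition is dropped if $s'=0$, and the right one if $t'=n$.

\begin{corollary}\label{coAlg}
In the model of Section~\ref{secGM}, with probability at least $1-2n^{-10}$,
the following holds for all targets and all sufficient pieces. The posteriors
of $g_{(s,t]}$ computed from the piece and from all data differ by at most
$n^{-10}$ in total variation. Their means, the two regression curves, differ by
at most $n^{-10}$ at every point of $(s,t]$.
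\end{corollary}

\begin{proof}
Use Theorem~\ref{thMain}, Markov's inequality and a union bound. With the
stated probability, $\Omega$ holds and $\dep\le e^{-Q^2/2}$ across every
interval that contains $Q^{\kappa+2}$ disjoint blocks.

The posterior of the piece is $P_n$ conditioned on the events $B$ and $B'$ of a
break at $s'$ and at $t'$. For any event $G$ concerning $g_{(s,t]}$,
\[
  |P_n(B\cap G\cap B')-P_n(B)P_n(G)P_n(B')|\le2e^{-Q^2/2}.
\]
By Lemma~\ref{leCut}(a), $P_n(B\cap B')\ge e^{-C\La}$. So the total variation
distance is at most $4e^{C\La-Q^2/2}\le e^{-Q}$.

By Lemma~\ref{leCut}(b,c) with $|J|=1$, the mean of $(g_i-y_i)^2$ is at most
$C\La$ under both posteriors. By Cauchy--Schwarz, the curves differ by at most
$C\sqrt\La\,e^{-Q/2}\le n^{-10}$.
\end{proof}

By Proposition~\ref{prMon}, if $f$ is monotone, $\La=O(\log n)$ and
$p\le\La/n$, an overlap of $\mathrm{polylog}(n)$ posterior segments is
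sufficient with high probability. The case $t'=n$ says that an online filter
may discard all data before the last $Q^{\kappa+2}$ or so blocks.

\section{A Synthetic Example}\label{secSE}

\paradot{A straight line}
Let $p=1/n$, let $\pi$ be the $N(0,n^6)$ density, and put
\[
  \beta=\log(n^3(n-1)),\qquad f_t=t\sqrt{2\beta}.
\]
Our assumptions hold with $\La,Q=O(\log n)$, and every interval of a certain
bounded length is a block. So an overlap of $\mathrm{polylog}(n)$ points is
sufficient. Here the posterior prefers segments of length two, and these can be
laid out in two incompatible ways.

\begin{theorem}\label{thLine}
Let $I$ be a nonrandom interval of even length $T$, and let $n\to\infty$.
Suppose that
\begin{itemize}
\item[(a)] $y=f$ and $T=o(n^{1/10})$, or
\item[(b)] $y=f+\xi$ and $T=o(\log n)$.
\end{itemize}
Then the posterior computed from $y_I$ gives probability tending to one to the
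segmentation of $I$ into $T/2$ pairs. In case (b) the convergence is in
probability.
\end{theorem}

Shifting the piece by one point therefore changes the probability of a central
break from nearly 1 to nearly 0. At least one of the two answers differs from
the full posterior by $\frac12-o(1)$. By (a), no polylogarithmic bound holds
for all data. By (b), pieces with a constant number of segments do not suffice
even for noisy data.

\begin{proof}
Up to a factor $1+O(n^{-3})$, a segment $J$ of length $m$ has weight
$m^{-1/2}\exp\{-\beta-\frac12\|y-\bar y_J\|_J^2\}$. In case (b) this holds for
all $J$ with probability tending to one. Multiplying each weight by
$2^{m/4}e^{3\beta m/4}$ does not change the posterior.

For $y=f$ we have $\frac12\|f-\bar f_J\|_J^2=\beta m(m^2-1)/12$, so a pair now
has weight 1. Call any other segment a {\em defect}. Since
\[
  1+\frac{m(m^2-1)}{12}-\frac{3m}4\ \ge\ \frac{m^3}{36}\qquad(m\ne2),
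\]
a defect has weight at most $\exp(m-\beta m^3/36)$.

Noise changes the log-weight of $J$ by
$-\langle\xi,f-\bar f_J\rangle_J-\frac12\|\xi-\bar\xi_J\|_J^2$. Let $\zeta$ be
the maximum of $|\sum_J(-1)^t\xi_t|$ over intervals $J\subseteq I$. In absolute
value, the linear terms add up to at most $\zeta\sqrt{2\beta}$ along any
sequence of adjacent pairs, and to at most $m^2\zeta\sqrt{2\beta}$ for a
defect. The quadratic terms add up to at most $\frac12\|\xi\|_I^2$. In case
(b), $\zeta=o(\sqrt\beta)$ and $\|\xi\|_I^2=o(\beta)$ in probability.

A segmentation with $k\ge1$ defects has at most $k+1$ maximal sequences of
pairs. In both cases, its weight relative to the segmentation into pairs is
therefore eventually at most $2\prod_{\rm defects}e^{-\beta m^3/40}$. It is
determined by the positions and lengths of its defects. The total relative
weight is thus at most $2(\exp(2Te^{-\beta/40})-1)$. This tends to zero, since
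$e^{-\beta/40}\le2n^{-1/10}$.
\end{proof}

\section{Extensions \& Outlook}

\paradot{Uniform prior on the segment number}
The default prior of \cite{Hutter} is uniform on the number $k\le n$ of
segments, and uniform on the boundaries given $k$. Since
\[
  \frac1n\binom{n-1}{k-1}^{-1}=\int_0^1p^{k-1}(1-p)^{n-k}\,dp,
\]
it is our prior with $p$ uniform on $[0,1]$. The posterior of $p$ is a mixture
of Beta$(k,n-k+1)$ densities, each bounded by $n$. Suppose $(s,t]$ contains $M$
disjoint intervals of length at most $\ell$ that satisfy \eqref{B1} and
\eqref{B2}. Integrating Theorem~\ref{thMain} over $p$ gives
\[
  \E\Big[1_\Omega\int_{e^{-\La}}^{\min\{1/2,\La/\ell\}}
     \dep_p(s,t)\,P(dp\mid y)\Big]\le3n^2e^{-M/Q^\kappa}.
\]
On this range of $p$, distant parts thus interact essentially only through the
single number $p$. We do not claim locality after $p$ has been integrated out.

\paradot{Open questions}
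For $Q=O(\log n)$, the worst-case overlap lies between order $\log n$ and
$\mathrm{polylog}(n)$ blocks. We have not determined the exponent. Condition
\eqref{B2} forces a large $Q$ when a slow trend carries many narrow,
insignificant spikes, and we do not know whether it can be dropped. Our proof
uses Gaussian noise, so the Cauchy noise model of \cite{Hutter} remains open.

\section{Summary}

For Gaussian noise, a regular level prior and a fixed break probability, the
posterior of piecewise constant regression loses its memory exponentially fast
in the number of blocks. The rate is polynomial in $1/Q$, where $Q$ is
typically of order $\log n$, and the true function need not be a step function.
This justifies regression on overlapping pieces. A straight line shows that the
overlap must grow with $n$, and that it is the noise which keeps it
polylogarithmic.

\begin{thebibliography}{99}\small
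\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness
on first-order phase transitions. {\em Comm.\ Math.\ Phys.}, 130, 1990.
\bibitem{AZ} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear
filtering. {\em Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.}, 33, 1997.
\bibitem{BH} D.~Barry and J.~A.~Hartigan. Product partition models for change
point problems. {\em Ann.\ Statist.}, 20, 1992.
\bibitem{Chigansky} P.~Chigansky. Stability of the nonlinear filter for slowly
switching Markov chains. {\em Stochastic Process.\ Appl.}, 116, 2006.
\bibitem{DHP} P.~Dario, M.~Harel, and R.~Peled. Quantitative disorder effects
in low-dimensional spin systems. {\em Comm.\ Math.\ Phys.}, 2024.
\bibitem{DG} P.~Del Moral and A.~Guionnet. On the stability of interacting
processes with applications to filtering and genetic algorithms. {\em Ann.\
Inst.\ H.~Poincar\'e Probab.\ Statist.}, 37, 2001.
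\bibitem{Douc} R.~Douc, G.~Fort, E.~Moulines, and P.~Priouret. Forgetting the
initial distribution for hidden Markov models. {\em Stochastic Process.\
Appl.}, 119, 2009.
\bibitem{Fearnhead} P.~Fearnhead. Exact and efficient Bayesian inference for
multiple changepoint problems. {\em Stat.\ Comput.}, 16, 2006.
\bibitem{vH} R.~van Handel. Observability and nonlinear filtering. {\em
Probab.\ Theory Related Fields}, 145, 2009.
\bibitem{Hutter} M.~Hutter. Bayesian regression of piecewise constant
functions. arXiv:math/0606315, 2006.
\bibitem{IM} Y.~Imry and S.-K.~Ma. Random-field instability of the ordered
state of continuous symmetry. {\em Phys.\ Rev.\ Lett.}, 35, 1975.
\bibitem{Lian} H.~Lian. Posterior convergence and model estimation in Bayesian
change-point problems. arXiv:0808.2700, 2008.
\bibitem{Tickle} S.~O.~Tickle, I.~A.~Eckley, P.~Fearnhead, and K.~Haynes.
Parallelization of a common changepoint detection method. {\em J.\ Comput.\
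Graph.\ Statist.}, 29, 2020.
\bibitem{VFLR} N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret.
Optimal change-point detection and localization. arXiv:2010.11470, 2020.
\bibitem{Bagel} Z.~Yang, P.~Fearnhead, and D.~Grose. Bagel: A fast Bayesian
online changepoint detection algorithm for linear models via posterior merging.
arXiv:2611.03230, 2026.
\bibitem{Yao} Y.-C.~Yao. Estimation of a noisy discrete-time step function:
Bayes and empirical Bayes approaches. {\em Ann.\ Statist.}, 12, 1984.
\end{thebibliography}
\end{document}
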